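# CONVEX APPROXIMATION OF CONE-VALUED MAPPINGS AND BOUNDED CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mappings from a Banach space $X$ into a finite dimensional space ordered by a closed, convex, pointed cone with nonempty interior. We prove that the convex envelope and the Lipschitz regularization from below have approximate substitutes for such mappings if and only if $X$ is finite dimensional or the cone is simplicial. For every other cone, there are 1-Lipschitz mappings on the Hilbert ball which satisfy Jensen's inequality up to an arbitrarily small error, but stay at a fixed bounded Hausdorff distance from every convex mapping with closed epigraph. As an application, the identity $A_1+A_2=A_3+A_4$ between convex sets is not stable uniformly in the dimension. Neither are the corresponding identities for the inf-convolution and the level sum.

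**Résumé.** Nous considérons les applications d'un espace de Banach $X$ dans un espace de dimension finie ordonné par un cône convexe fermé, saillant et d'intérieur non vide. L'enveloppe convexe et la régularisation lipschitzienne par minorantes admettent des substituts approchés si et seulement si $X$ est de dimension finie ou le cône est simplicial. Nous en déduisons que l'identité $A_1+A_2=A_3+A_4$ entre convexes n'est pas stable uniformément en la dimension.

## INTRODUCTION.

Let $X$ be a Banach space and let $Y$ be a finite dimensional space ordered by a closed, convex, pointed cone $Y_+$ with nonempty interior. In [12], bounded (Attouch-Wets) convergence of $Y_+$-convex mappings is defined through their epigraphs, in order to pass to the limit in composed functions $g_n\circ h_n$. To use such a theory one must be able to construct convex approximations. For real functions this is done with the convex envelope and with inf-convolution by a regular kernel [5]. Both constructions take infima, and their vector versions are developed for lattice orders [1], [6]. The second order cones of dimension at least three and the semidefinite cones of order at least two do not give lattice orders, yet they are basic examples in conic and composite optimization (see [9]). We ask whether the two constructions survive approximately for such cones.

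Theorem 3.3 answers this question. Each of the following properties holds if and only if $\dim X<\infty$ or $Y_+$ is simplicial.

* Every 1-Lipschitz mapping on a convex subset of the unit ball which satisfies Jensen's inequality up to a small error is close to a $Y_+$-convex mapping, uniformly in the mapping and the set.
* Every proper $Y_+$-convex mapping with closed epigraph and bounded domain which is a bounded limit of Lipschitz minorants is a bounded limit of Lipschitz $Y_+$-convex minorants.

The first property goes back to Hyers and Ulam [10]. The classical infinite dimensional counterexamples, such as [7], are scalar: the errors in the two-point inequality accumulate over long convex combinations. We assume the inequality for all convex combinations, so this obstacle is absent and every scalarization is close to a convex function. The obstacle found here comes from the order, and it occurs in Hilbert space with $\dim Y=3$. In Section 4 it gives an instability theorem for Minkowski addition, the inf-convolution and the level sum. Inverse stability questions of another kind for the inf-convolution are studied in [3].

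The proof compares local and global interpolation on a finite graph placed in a Euclidean ball. Several of its ingredients are borrowed. Homology covers and their Hamming metric come from [2]. Large girth separates local from global properties of metrics in [8]. The averaging over geometric scales is suggested by [11], and the sampling argument is Maurey's [14]. The special role of simplicial cones is familiar from tensor products of cones [4], although no result of that theory is used.

## 1. NOTATION AND BACKGROUND RESULTS.

We write $\mathbb B_X$ and $\overline{\mathbb B}_X$ for the open and closed unit balls, and give $X\times Y$ the max norm. As in [12], for $p>0$,
$$e_p(A,B):=\sup_{a\in A,\ \|a\|<p}d(a,B),\qquad d_p(A,B):=\max(e_p(A,B),e_p(B,A)).$$
The order of $Y$ is denoted by $\le$. A mapping $h:X\to Y\cup\{+\infty\}$ is *convex* (that is, $Y_+$-convex) if $\operatorname{Epi}h:=\{(x,y):h(x)\le y\}$ is convex. Mappings defined on a subset of $X$ are extended by $+\infty$. A sequence $(h_n)_n$ *b-converges* to $h$ if $d_p(\operatorname{Epi}h_n,\operatorname{Epi}h)\to0$ for all $p$. For minorants $h_n\le h$, only $e_p(\operatorname{Epi}h_n,\operatorname{Epi}h)$ has to be estimated. The cone $Y_+$ is *simplicial* if it is generated by a basis of $Y$.

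Fix $\mathbf 1\in\operatorname{int}Y_+$, and let $S:=\{s\in Y_+^*:\langle s,\mathbf 1\rangle=1\}$, a compact base of the dual cone. We use the norm $\|y\|:=\max_{s\in S}|\langle s,y\rangle|$, so that
$$\|y\|\le r\iff -r\mathbf 1\le y\le r\mathbf 1 .$$
A mapping on a convex set is convex exactly when all its scalarizations $s\circ h$, $s\in S$, are convex. Hence, as in the scalar case, a convex mapping bounded in norm by $M$ on a ball of radius $r+r'$ is $2M/r'$-Lipschitz on the concentric ball of radius $r$.

**Definition 1.1.** A mapping $h:D\to Y$ on a convex set is *convex up to $\delta$* if
$$h\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_ih(x_i)+\delta\mathbf 1$$
for every finite convex combination of points of $D$.

In this case, for every convex, nondecreasing, 1-Lipschitz $g:Y\to\mathbb R$, the function $g\circ h$ exceeds its convex envelope by at most $\delta$. This applies in particular to $g=s\in S$.

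**Lemma 1.2.** *Let $u,v\in Y$, $\eta>0$ and $p>\|v\|+\eta$. Assume that $u\le v+\eta\mathbf 1$, and that every $y\ge u$ with $\|y\|<p$ satisfies $y\ge v-\eta\mathbf 1$. Then $\|u-v\|\le\eta$.*

*Proof.* Each point $y$ of the segment from $v+\eta\mathbf 1$ to $u$ satisfies $\|y\|\ge p$ or $\|y-v\|\le\eta$. These two closed conditions exclude each other, and the segment is connected. □

**Lemma 1.3.** *Let $k:X\to Y$ be bounded and Lipschitz, let $D\subset X$ be nonempty, and put $k_M:=k+M\,d(\cdot,D)\mathbf 1$. Then $e_p(\operatorname{Epi}k_M,\operatorname{Epi}(k|_D))\to0$ as $M\to\infty$, for every $p$.*

*Proof.* If $k_M(x)\le y$ and $\|y\|<p$, there is $x'\in D$ with $\|x-x'\|\le r:=(p+\sup\|k\|)/M$. Then $k(x')\le y+r\operatorname{Lip}(k)\mathbf 1$. □

We also use Dvoretzky's theorem [13]: every infinite dimensional Banach space has subspaces of each finite dimension which are 2-isomorphic to a Euclidean space.

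## 2. ALMOST CONVEX MAPPINGS FAR FROM CONVEX MAPPINGS.

Throughout this section $Y_+$ is not simplicial. This assumption enters through the next lemma only.

**Lemma 2.1.** *There exist a finite set $J=J_0\sqcup J_1$ and $s_j\in S$, $y_j\in Y_+$, $\alpha_j>0$ $(j\in J)$ such that*

(i) $\sum_{J_0}\alpha_js_j=\sum_{J_1}\alpha_js_j$ *and* $\sum_{J_0}\alpha_j=\sum_{J_1}\alpha_j=1$;

(ii) $\langle s_j,y_j\rangle=0$ *for all* $j$;

(iii) *for each $s\in S$ there is $i\in\{0,1\}$ with $\langle s,y_j\rangle\ge1$ for all $j\in J_i$.*

*Proof.* The set $S$ has dimension $\dim Y-1$ and is not a simplex. It is the closed convex hull of its exposed points (Straszewicz's theorem, [15, Theorem 18.6]), so it has more than $\dim Y$ of them. Take a nontrivial linear relation between distinct exposed points, and separate the positive and negative coefficients. Evaluating at $\mathbf 1$ and normalizing gives (i).

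Choose $y_j\in Y$ which is nonnegative on $S$ and vanishes there only at $s_j$. The function $s\mapsto\max_i\min_{j\in J_i}\langle s,y_j\rangle$ is continuous and positive on $S$. Multiplying the $y_j$ by a large constant gives (iii). □

We fix the constants
$$\theta:=\tfrac1{400},\qquad \gamma:=2\theta^2,\qquad R:=3\sqrt{|J|}.$$
Let $N\ge2$ be a large integer and put $\rho:=\exp(-1/N)$. For $t\in\mathbb R^J$ write $|t|:=\sum_jt_j$ and $\sigma(t):=\sum_{J_0}t_j-\sum_{J_1}t_j$. Let $(\mathbf e_j)$ be the canonical basis, and set
$$T:=\{t\in\{0,\dots,N\}^J:\ \sigma(t)\in\{0,1\}\}.$$
Whenever $t$ and $t+\mathbf e_j$ both belong to $T$, join them by $N^4$ parallel edges of *colour* $j$, oriented from $t$ to $t+\mathbf e_j$. Edges leaving $t$ have colours in $J_{\sigma(t)}$, and edges entering $t$ have colours in $J_{1-\sigma(t)}$. Paths, walks and cycles may use edges in either direction. The resulting graph $G_0$ is connected, since every $t\ne0$ has an entering edge.

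For a finite connected graph $G$ with a base vertex, its homology cover $\widehat G$ is defined as follows (compare [2]). The vertices are the pairs $(v,A)$, where $A$ is the set of edges used an odd number of times by some walk from the base vertex to $v$. An edge $f$ from $v$ to $v'$ lifts to an edge from $(v,A)$ to $(v',A\triangle\{f\})$, where $\triangle$ is the symmetric difference. This is a finite connected covering of $G$.

A cycle of $\widehat G$ projects to a closed nonbacktracking walk using each edge an even number of times. The edges of this walk contain a cycle, so the girth of $\widehat G$ is at least twice that of $G$. By iteration, we obtain a finite connected covering $G$ of $G_0$ with
$$\operatorname{girth}G>2(|J|+1)N+1.\tag{2.1}$$
Let $\Omega$ be the vertex set of $\widehat G$. Edges of $G$ and $\widehat G$ inherit colours and orientations. Each $\omega\in\Omega$ lies over a point $t(\omega)\in T$, and all fibres have the same cardinality.

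Let $E_j$ be the set of edges of $G$ of colour $j$. Consider the Euclidean spaces
$$H_j:=\bigotimes_{f\in E_j}\mathbb R^2,\qquad H:=\bigoplus_{j\in J}H_j .$$
Choose unit vectors $u_0,u_1\in\mathbb R^2$ with $\langle u_0,u_1\rangle=\rho$. For $\omega=(v,A)$ over $t$, define $x_\omega\in H$ by its components
$$x_\omega^j:=\rho^{-t_j}\bigotimes_{f\in E_j}u_{1_A(f)},$$
where $1_A$ is the characteristic function of $A$. Then $1\le\|x^j_\omega\|\le\exp(1)$, so $\|x_\omega\|\le R$. Finally put
$$q(x):=\sum_{j}\|x^j\|^2y_j,\qquad a(\omega):=-\gamma\,\frac{|t(\omega)|}{N}.$$

The next two lemmas concern the interpolation of the values $q(x_\omega)+a(\omega)\mathbf 1$ by convex mappings. The first shows that this cannot be done, even approximately, on all of $\Omega$ with a moderate Lipschitz constant.

**Lemma 2.2.** *There is $c_0>0$, independent of $N$, such that for $N$ large and every convex Lipschitz $k:R\overline{\mathbb B}_H\to Y$,*
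$$\max_{\omega\in\Omega}\|k(x_\omega)-q(x_\omega)-a(\omega)\mathbf 1\|\ \ge\ c_0\Big(\gamma-\frac{3\operatorname{Lip}(k)}N\Big).$$

*Proof.* Let $t,t+\mathbf e_j\in T$ and let $\omega$ lie over $t$. Let $\omega_1,\dots,\omega_{N^4}$ be the ends of the edges of colour $j$ leaving $\omega$. The vectors $x_{\omega_l}-x_\omega$ lie in $H_j$ and have squared norm $\rho^{-2t_j}(\rho^{-2}-1)\le9$. Two distinct ones have inner product
$$\rho^{-2t_j}(\rho^{-2}\rho^2-2\rho^{-1}\rho+1)=0 .$$
So the mean of the $x_{\omega_l}$ is within $3/N^2$ of $x_\omega$.

Let $\Phi(t)$ be the mean of $k(x_\omega)$ on the fibre over $t$. Every vertex over $t+\mathbf e_j$ has exactly $N^4$ entering edges of colour $j$. Convexity and averaging therefore give
$$\Phi(t+\mathbf e_j)-\Phi(t)\ge-3\operatorname{Lip}(k)N^{-2}\mathbf 1 .$$
On the fibre over $t$, the prescribed value is the constant $\Phi_0(t):=\sum_j\rho^{-2t_j}y_j-\gamma|t|N^{-1}\mathbf 1$. Put $\Psi:=\Phi-\Phi_0$. By Lemma 2.1(ii),
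$$\langle s_j,\Psi(t+\mathbf e_j)-\Psi(t)\rangle\ge\frac1N\Big(\gamma-\frac{3\operatorname{Lip}(k)}N\Big).\tag{2.2}$$

For $t\in\mathbb Z^J$ let $w(t):=\max\{0,\min_j\min(t_j,N-t_j)\}$, and put $W:=\sum_{t\in T}w(t)$. Multiply (2.2) by $w(t)\alpha_j$, and sum over $t\in T$ with $w(t)>0$ and $j\in J_{\sigma(t)}$. By Lemma 2.1(i), the coefficient of $\Psi(t)$ on the left is
$$\sum_{j\in J_{1-\sigma(t)}}\big(w(t-\mathbf e_j)-w(t)\big)\alpha_js_j ,$$
a functional of norm at most one. Consequently
$$|T|\max_T\|\Psi\|\ \ge\ \frac WN\Big(\gamma-\frac{3\operatorname{Lip}(k)}N\Big).$$

As $N\to\infty$, the Riemann sum $W/(N|T|)$ tends to the mean of $\min_j\min(z_j,1-z_j)$ over $\{z\in[0,1]^J:\sigma(z)=0\}$. This mean is positive, because the section contains the interior point $(\alpha_j/2)_j$ of the cube. Take half of it for $c_0$. □

The second lemma shows that approximate interpolation is possible on any small part of $\Omega$. Put $U:=3R\overline{\mathbb B}_H$.

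**Lemma 2.3.** *There is $L$, independent of $N$, with the following property. For every $o\in\Omega$, $m\ge1$ and $F\subset\Omega$ with $|F|\le m$, there is an $L$-Lipschitz function $\psi:U\to\mathbb R$ such that $q+\psi\mathbf 1$ is convex and*
$$\psi(x_o)=a(o),\qquad \psi(x_\omega)\le a(\omega)+m/N\quad(\omega\in F).$$

*Proof.* Let $o=(v_o,A_o)$ lie over $\tau$. For $\omega=(v,A)$ over $t$, put
$$P_\omega:=A\triangle A_o,\quad n_j:=|P_\omega\cap E_j|,\quad \beta_j:=n_j-(t_j-\tau_j),\quad \beta:=\sum_j\beta_j,\quad \Delta:=|t|-|\tau| .$$
The vertices of odd degree in $P_\omega$ are $v$ and $v_o$, or there are none if $v=v_o$. So $P_\omega$ contains a path from $v_o$ to $v$, and $n_j\ge|t_j-\tau_j|$. Thus $0\le\beta_j\le2n_j$ and $|P_\omega|=\Delta+\beta$.

*Step 1: two estimates.* We have $\langle x^j_\omega,x^j_o\rangle=\rho^{\beta_j}\|x_o^j\|^2$. The linear form $\ell(x):=\sum_j\langle x^j,x_o^j\rangle/\|x_o^j\|^2$ has norm at most $\sqrt{|J|}$, and
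$$\ell(x_\omega-x_o)=-\sum_j(1-\rho^{\beta_j})\le-(1-\rho^\beta)\le-\tfrac12\min(1,\beta/N).\tag{2.3}$$
Moreover
$$\|x_\omega^j-x_o^j\|^2=(\rho^{-2t_j}-\rho^{-2\tau_j})+2\rho^{-2\tau_j}(1-\rho^{\beta_j})\le16(n_j+\beta_j)/N .$$
Summing over $j$,
$$\|x_\omega-x_o\|^2\le48(\Delta+\beta)/N.\tag{2.4}$$

*Step 2: a tree.* Call $\omega\in F$ *near* if $\beta\le N$. Then $|P_\omega|\le(|J|+1)N$. By (2.1), $P_\omega$ is a forest. Having at most two vertices of odd degree, it is a path starting at $v_o$, possibly empty. Again by (2.1), the union $\mathcal T$ of these paths over all near $\omega$ is a tree. We root it at $v_o$. It has at most $m-1$ vertices with more than one child.

For an edge $f$ of $\mathcal T$ of colour $j$, define an elementary tensor $\xi_f\in H_j$ by modifying $x_o^j/\|x_o^j\|$ in two ways:

* in the factors indexed by the edges of colour $j$ which precede $f$ on the path from the root, exchange $u_0$ and $u_1$;
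* in the factor $f$, replace the vector $u$ found there by $(u'-\rho u)/\sqrt{1-\rho^2}$, where $\{u,u'\}=\{u_0,u_1\}$.

The last vector is a unit vector orthogonal to $u$. If $f\ne f'$ have the same colour, one of them, say $f$, does not precede the other. Then $\xi_f$ and $\xi_{f'}$ are orthogonal in the factor $f$. So $(\xi_f)$ is an orthonormal family, and it is orthogonal to $x_o$.

Let $\omega$ be near. If $f\notin P_\omega$, then $\langle x_\omega,\xi_f\rangle=0$. If $f\in P_\omega$ has colour $j$ and is followed on $P_\omega$ by $n'$ edges of that colour, then $n'-t_j\le\beta_j\le N$. Since $1-\rho^2\ge1/N$, we get
$$\langle x_\omega,\xi_f\rangle=\sqrt{1-\rho^2}\,\rho^{\,n'-t_j}\ge(8N)^{-1/2}.\tag{2.5}$$

*Step 3: a quadratic form.* Call a pair $(f,f')$ of edges of $\mathcal T$ *linked* if $f'$ is the only edge continuing $f$ away from the root, and one of their colours is in $J_0$ and the other in $J_1$. Set
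$$Q(x):=\sum_{(f,f')\text{ linked}}\langle x,\xi_f\rangle\langle x,\xi_{f'}\rangle .$$
Write $x^{(i)}:=(x^j)_{j\in J_i}$. An edge belongs to at most two linked pairs, so the Cauchy-Schwarz inequality gives
$$|Q(x)|\le2\|x^{(0)}\|\,\|x^{(1)}\|\le\|x\|^2.\tag{2.6}$$

For near $\omega$, the path $P_\omega$ runs through exactly $\beta/2$ edges against their orientation. At most $\beta$ pairs of consecutive edges involve one of these. In every other consecutive pair, the two colours lie in different classes $J_0,J_1$. At most $m-1$ pairs meet at a branching vertex. So $P_\omega$ contains at least $|P_\omega|-1-\beta-(m-1)=\Delta-m$ linked pairs. All terms of $Q(x_\omega)$ are nonnegative, and (2.5) yields
$$Q(x_\omega)\ge\frac{\Delta-m}{8N}.\tag{2.7}$$

*Step 4: the function.* Define
$$\psi(x):=a(o)+\theta^2\|x-x_o\|^2-\theta Q(x)+|J|\,\ell(x-x_o).$$
Then $\psi(x_o)=a(o)$, and the Lipschitz constant of $\psi$ on $U$ is bounded in terms of $|J|$ alone.

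Let $s\in S$ and choose $i$ as in Lemma 2.1(iii). By (2.6), the quadratic part of $s\circ q+\psi$ is at least
$$\|x^{(i)}\|^2+\theta^2\|x^{(1-i)}\|^2-2\theta\|x^{(0)}\|\,\|x^{(1)}\|\ge0 .$$
Hence $q+\psi\mathbf 1$ is convex.

If $\omega$ is near, we use (2.3), (2.4), (2.7) and the equality $\gamma+48\theta^2=\theta/8$:
$$N\big(\psi(x_\omega)-a(\omega)\big)\le\gamma\Delta+48\theta^2(\Delta+\beta)-\frac\theta8(\Delta-m)-\frac\beta2\le m .$$
If $\omega$ is not near, then (2.3), (2.6) and $R^2=9|J|$ give
$$\psi(x_\omega)-a(\omega)\le|J|\big(\gamma+36\theta^2+9\theta-\tfrac12\big)<0 .\qquad□$$

We now assemble the local solutions into a single mapping.

**Theorem 2.4.** *Assume that $Y_+$ is not simplicial. There exist $c\in\,]0,1[$ and a finite family $(\tilde y_j)_{j\in J}$ in $Y_+$ with the following property. For every $\delta>0$ there are a finite dimensional Euclidean space $H=\bigoplus_jH_j$ and a function $\varphi:\overline{\mathbb B}_H\to[0,2]$ such that the mapping*
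$$h(x):=\sum_j\|x^j\|^2\tilde y_j+\varphi(x)\mathbf 1\qquad(x\in\overline{\mathbb B}_H)$$
*satisfies*

(i) *$h$ is 1-Lipschitz and $0\le h\le2\cdot\mathbf 1$;*

(ii) *$h$ is convex up to $\delta$;*

(iii) *$\sup_{\|x\|\le1/3}\|k(x)-h(x)\|\ge c$ for every convex $(1/\delta)$-Lipschitz $k:\frac13\overline{\mathbb B}_H\to Y$.*

*Proof.* Let $\mathcal F$ be the set of $L$-Lipschitz functions $\psi$ on $U$ for which $q+\psi\mathbf 1$ is convex. It contains the constants. It is stable under finite-valued pointwise suprema, because the convexity condition says that $s\circ q+\psi$ is convex for all $s\in S$. For nonempty $F\subset\Omega$ and $m\ge1$ put
$$\psi_F:=\sup\{\psi\in\mathcal F:\ \psi(x_\omega)\le a(\omega)\ \ \forall\omega\in F\},\qquad \psi_m:=\min_{1\le|F|\le m}\psi_F .$$
Then $\psi_F\in\mathcal F$. The functions $\psi_m$ are $L$-Lipschitz, with values in $[-\gamma|J|,4RL]$. Lemma 2.3 and the choice $F=\{o\}$ give
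$$a(o)-m/N\le\psi_m(x_o)\le a(o)\qquad(o\in\Omega).\tag{2.8}$$

Let $\nu\ge2$, let $z_1,\dots,z_\nu\in U$, and let $\bar z$ be their mean. Choose $F_l$ attaining the minimum in $\psi_m(z_l)$, and put $F:=\bigcup_lF_l$. Then $\psi_{\nu m}\le\psi_F\le\psi_{F_l}$. Since $q+\psi_F\mathbf 1$ is convex,
$$(q+\psi_{\nu m}\mathbf 1)(\bar z)\le\frac1\nu\sum_l(q+\psi_m\mathbf 1)(z_l).\tag{2.9}$$
Define
$$\varphi_0:=\frac1\nu\sum_{i=0}^{\nu-1}\psi_{\nu^i},\qquad h_0:=q+\varphi_0\mathbf 1 .$$
Below, $C$ denotes constants independent of $\nu$ and $N$. The mapping $h_0$ is $C$-Lipschitz. Average (2.9) over $m=1,\nu,\dots,\nu^{\nu-1}$. The average of the functions $\psi_{\nu m}$ differs from $\varphi_0$ by $(\psi_1-\psi_{\nu^\nu})/\nu$, so
$$h_0(\bar z)\le\frac1\nu\sum_lh_0(z_l)+\frac C\nu\mathbf 1 .$$

Given a convex combination $x=\sum\lambda_ix_i$ in $U$, draw the $z_l$ independently, equal to $x_i$ with probability $\lambda_i$. Then $\mathbb E\|\bar z-x\|\le3R/\sqrt\nu$. Taking expectations shows that $h_0$ is convex up to $C/\sqrt\nu$.

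On the other hand, (2.8) and Lemma 2.2 give, for every convex Lipschitz $k$ on $R\overline{\mathbb B}_H$,
$$\sup_{\|x\|\le R}\|k(x)-h_0(x)\|\ge c_0\Big(\gamma-\frac{3\operatorname{Lip}(k)}N\Big)-\frac{\nu^\nu}N .$$
Put $h(x):=h_0(3Rx)/C_1+\mathbf 1$. For a large constant $C_1$ independent of $\nu$ and $N$, this mapping has the stated form and satisfies (i). Choose first $\nu$ so that (ii) holds, and then $N$ so that (iii) holds with $c:=c_0\gamma/(2C_1)$. □

For the distance used in [12], the competitor needs no Lipschitz bound.

**Corollary 2.5.** *Assume that $Y_+$ is not simplicial. There is $c'>0$ such that, for every $\delta>0$, some 1-Lipschitz mapping $h:\overline{\mathbb B}_{\ell^2}\to Y$ is convex up to $\delta$ and satisfies*
$$d_5(\operatorname{Epi}h,\operatorname{Epi}k)\ge c'$$
*for every convex $k:\ell^2\to Y\cup\{+\infty\}$ with closed epigraph.*

Thus $h$ stays far from the convex mappings, although $g\circ h$ is within $\delta$ of a convex function for every convex, nondecreasing, 1-Lipschitz $g$.

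*Proof.* We may assume $\delta\le1/18$. Embed $H$ in $\ell^2$ and compose the mapping of Theorem 2.4 with the orthogonal projection. Suppose that $d_5(\operatorname{Epi}h,\operatorname{Epi}k)<\eta\le1/10$, and let $\|x\|\le2/3$.

The closed convex set $\{x':k(x')\le h(x)+3\eta\mathbf 1\}$ comes within $\eta$ of each point of $x+2\eta\overline{\mathbb B}_{\ell^2}$. By separation, it contains $x$. Also, $y\ge k(x)$ and $\|y\|<5$ imply $y\ge h(x)-2\eta\mathbf 1$. Lemma 1.2 gives $\|k(x)-h(x)\|\le3\eta$.

So $k$ is bounded by 3 on the ball of radius $2/3$, and is 18-Lipschitz on the ball of radius $1/3$. Theorem 2.4(iii) yields $3\eta\ge c$. □

## 3. BOUNDED CONVERGENCE OF LIPSCHITZ MINORANTS.

By a Lipschitz minorant of $h$ we mean a Lipschitz mapping $k:X\to Y$ with $k\le h$. We begin with finite dimensional domains, where the cone plays no role.

**Proposition 3.1.** *If $\dim X<\infty$, every proper convex $h:X\to Y\cup\{+\infty\}$ with bounded domain is the b-limit of convex Lipschitz minorants.*

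*Proof.* We may assume that $X$ is Euclidean, that $0$ is in the relative interior of $\operatorname{dom}h$, and that $h(0)=0$. Let $D$ be the closure of $\operatorname{dom}h$ and $V$ its span.

For $0<\lambda<1$ put $h_\lambda(x):=h(\lambda x)/\lambda$. Then $h_\lambda\le h$ and $\operatorname{Epi}h_\lambda=\lambda^{-1}\operatorname{Epi}h$. Also $h_\lambda$ is finite and continuous on a neighbourhood of $D$ in $V$. Given $\eta>0$, compose $h_\lambda$ with the projection on $V$, mollify, subtract $\eta\mathbf 1$, and cut off. We obtain a smooth, compactly supported $k:X\to Y$ which is convex on an open convex set $O\supset D$ and satisfies
$$h_\lambda-2\eta\mathbf 1\le k\le h_\lambda\quad\text{on }D .$$

Choose finitely many closed balls containing $D$, with centres $z_i$ and radii $r_i>0$, whose intersection lies in $O$. Let $\vartheta$ be a Lipschitz $C^2$ function which vanishes on $]-\infty,0]$ and has $\vartheta''>0$ on $]0,\infty[$. The function $\chi(x):=\sum_i\vartheta(\|x-z_i\|-r_i)$ is convex, Lipschitz and zero on $D$. Its Hessian is positive definite on the compact set $\operatorname{supp}k\setminus O$.

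For large $M$, the mapping $k+M(\chi+d(\cdot,D))\mathbf 1$ is therefore a convex Lipschitz minorant of $h$. By Lemma 1.3, the excess $e_p$ of its epigraph over $\operatorname{Epi}h$ is as small as we wish if $1-\lambda$ and $\eta$ are small and $M$ is then large. A diagonal choice concludes the proof. □

**Proposition 3.2.** *Assume that $\dim X=\infty$ and that $Y_+$ is not simplicial. There exist a closed bounded convex set $D\subset X$ and a bounded continuous convex mapping $h:D\to Y$ such that*

(i) *$h$ is the b-limit of Lipschitz minorants;*

(ii) *$h$ is not the b-limit of convex minorants $X\to Y$ which are bounded on bounded sets.*

*Proof. Step 1: construction.* Let $H_n,h_n$ be given by Theorem 2.4 with $\delta=1/n$, and let $Z_n$ be a finite $1/n$-net of $\overline{\mathbb B}_{H_n}$. Consider the Euclidean spaces $X_n:=\mathbb R\times H_n\times\mathbb R^{Z_n}$, with norms $|\cdot|_2$.

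Apply Dvoretzky's theorem successively in subspaces of finite codimension, as in Mazur's construction of basic sequences. This places the $X_n$ in $X$, with $|\cdot|_2\le\|\cdot\|\le2|\cdot|_2$, as a Schauder decomposition of their closed span whose coordinate projections satisfy $\|P_n\|\le4$. For $z\in Z_n$ let $v_{n,z}:=(1,z,\mathbf e_z/n)\in X_n$, and set
$$D:=\Big\{\sum_{n,z}\mu_{n,z}v_{n,z}:\ \mu_{n,z}\ge0,\ \sum_{n,z}\mu_{n,z}\le1\Big\}.$$
Each $\mu_{n,z}$ is a continuous linear function of the point. So $D$ is closed, by Fatou's lemma, and it is bounded and convex. For $x\in D$ write $P_nx=(\lambda_n,\lambda_n\bar z_n,\cdot)$ with $\bar z_n\in\overline{\mathbb B}_{H_n}$. Thus $\lambda_n=\sum_z\mu_{n,z}$ and $\sum_n\lambda_n\le1$.

Choose a basis $(y_i^*)$ of $Y^*$ inside $Y_+^*$ such that $\kappa(y):=\sum_i\langle y_i^*,y\rangle^2\ge\|y\|^2$. Fix $\epsilon>0$ with $\epsilon\kappa\le c/4$ on $2\overline{\mathbb B}_Y$, and define
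$$\Theta(y,\lambda):=\lambda y+\big(\epsilon\kappa(y)+\lambda^2/\epsilon\big)\mathbf 1 .$$
The scalarizations of $\Theta$ are nonnegative quadratic forms, so $\Theta$ is convex with values in $Y_+$. For $\lambda\ge0$ it is nondecreasing in $y\in Y_+$. Put
$$a_n(x):=\Theta\Big(\sum_z\mu_{n,z}h_n(z),\lambda_n\Big),\qquad b_n(x):=\Theta\big(\lambda_nh_n(\bar z_n),\lambda_n\big),\qquad h:=\sum_na_n .$$

In the rest of the proof, $C$ denotes constants independent of $n$. By Theorem 2.4(i), (ii) and the monotonicity of $\Theta$,
$$0\le a_n\le C\lambda_n^2\mathbf 1,\qquad b_n\le a_n+C\lambda_n^2n^{-1}\mathbf 1.\tag{3.1}$$
The mappings $(\lambda,\zeta)\mapsto\lambda h_n(\zeta/\lambda)$ are uniformly Lipschitz on the cones $\|\zeta\|\le\lambda$. Hence
$$\|b_n(x)-b_n(x')\|\le C\big(\lambda_n(x)+\lambda_n(x')\big)\|x-x'\|.\tag{3.2}$$
The definition of $b_n$ and the estimate (3.2) also apply to the points $\hat z:=(1,z,0)\in X_n$ with $\|z\|\le1$.

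The mapping $h$ is bounded and convex. It is continuous at each $x\in D$, since the tail $\sum_{n>m}a_n(x')$ has norm at most $C(\sup_{n>m}\lambda_n(x)+4\|x-x'\|)$.

*Step 2: proof of (i).* By (3.1) and (3.2), the mapping
$$k_m:=\sum_{n\le m}a_n+\sum_{n>m}b_n-\frac Cm\mathbf 1$$
is Lipschitz on $D$ and satisfies $k_m\le h$. Given $x\in D$, choose $z_n\in Z_n$ within $1/n$ of $\bar z_n$. Replace $P_nx$ by $\lambda_nv_{n,z_n}$ for every $n>m$. The resulting point $x'\in D$ satisfies
$$\|x-x'\|\le6/m,\qquad \|h(x')-k_m(x)\|\le C/m .$$
So every point of $\operatorname{Epi}k_m$ is within $C/m$ of $\operatorname{Epi}h$. Extend $k_m$, coordinate by coordinate, to a bounded Lipschitz mapping on $X$. Lemma 1.3 then gives (i).

*Step 3: proof of (ii).* Fix $p>2+\sup\{\|\Theta(y,1)\|:\|y\|\le2\}$. Let $k:X\to Y$ be a convex minorant of $h$ which is bounded on bounded sets. It has a Lipschitz constant $\Lambda$ on $4\overline{\mathbb B}_X$. Suppose that $e_p(\operatorname{Epi}k,\operatorname{Epi}h)<\eta$, and let $z\in\overline{\mathbb B}_{H_n}$.

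Choose $z'\in Z_n$ within $1/n$ of $z$. From $k(v_{n,z'})\le h(v_{n,z'})=\Theta(h_n(z'),1)$ we obtain
$$k(\hat z)\le b_n(\hat z)+C(1+\Lambda)n^{-1}\mathbf 1 .$$
If $y\ge k(\hat z)$ and $\|y\|<p$, there is $x\in D$ with $\|x-\hat z\|<\eta$ and $y+\eta\mathbf 1\ge h(x)\ge a_n(x)$. By (3.1) and (3.2),
$$y\ge b_n(\hat z)-C(\eta+n^{-1})\mathbf 1 .$$
For small $\eta$ and large $n$, Lemma 1.2 applies. By the choice of $\epsilon$, it gives
$$\|k(\hat z)-\epsilon^{-1}\mathbf 1-h_n(z)\|\le\frac c4+C\Big(\eta+\frac{1+\Lambda}n\Big),$$
where $C$ does not depend on $k$. The mapping $z\mapsto k(\hat z)-\epsilon^{-1}\mathbf 1$ is convex and $2\Lambda$-Lipschitz. Apply Theorem 2.4(iii) and let $n\to\infty$. We find $\eta\ge3c/(4C)$, a lower bound independent of $k$. □

We can now give the characterization announced in the introduction.

**Theorem 3.3.** *Let $X$ be a Banach space, and let $Y_+$ be a closed, convex, pointed cone with nonempty interior in a finite dimensional space $Y$. The following assertions are equivalent.*

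(a) *$X$ is finite dimensional or $Y_+$ is simplicial.*

(b) *For every $\epsilon>0$ there is $\delta>0$ such that, for each convex $D\subset\overline{\mathbb B}_X$, every 1-Lipschitz $h:D\to Y$ which is convex up to $\delta$ is uniformly within $\epsilon$ of a convex mapping on $D$.*

(c) *Every proper convex $h:X\to Y\cup\{+\infty\}$ with closed epigraph and bounded domain which is the b-limit of Lipschitz minorants is the b-limit of convex Lipschitz minorants.*

*Proof.* Suppose that $Y_+$ is simplicial, and use the vertices of $S$ as coordinates on $Y$. Taking convex envelopes coordinatewise gives (b) with $\delta=\epsilon$. If $k\le h$ is $\Lambda$-Lipschitz and $h$ is convex, the coordinatewise infimum
$$\tilde h(x):=\inf_{x'\in\operatorname{dom}h}\big(h(x')+\Lambda\|x-x'\|\mathbf 1\big)$$
is convex and Lipschitz, and $k\le\tilde h\le h$. This gives (c).

Suppose that $\dim X=d<\infty$. Then (c) follows from Proposition 3.1. For (b), John's theorem provides coordinates on the affine hull of $D$ in which $\mathbb B\subset D\subset d\,\overline{\mathbb B}$, with $\mathbb B$ the Euclidean ball. Since $D\subset\overline{\mathbb B}_X$, the mapping $h$ is still 1-Lipschitz in these coordinates. With a fixed smooth probability density $\zeta$ supported in $\frac12\mathbb B$, and $0<r<1$, put
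$$h_r(x):=\int h\big((1-r)x+rz\big)\,\zeta(z)\,dz .$$
Then $\|h_r-h\|\le(d+1)r$. Each $s\circ h$ is a convex function plus a remainder with values in $[0,\delta]$. The averaging preserves convexity, and turns the remainder into a function with Hessian bounded by $C_d\delta r^{-2}$. So $h_r+C_d\delta r^{-2}|x|_2^2\mathbf 1$ is convex, and $r=\delta^{1/3}$ gives (b).

If (a) fails, then (c) fails by Proposition 3.2. Next take $H$ and $h$ from Theorem 2.4 with any $\delta\le1/18$, and embed $H$ in $X$ so that $\frac12|\cdot|_2\le\|\cdot\|\le|\cdot|_2$. The mapping $h/2$ is 1-Lipschitz on $D:=\overline{\mathbb B}_H\subset\overline{\mathbb B}_X$, and convex up to $\delta$. If a convex $k$ were within $c/4$ of $h/2$, then $2k$ would be bounded by 3, hence 18-Lipschitz on $\frac13\overline{\mathbb B}_H$. This contradicts Theorem 2.4(iii), so (b) fails. □

**Remark 3.4.** Assertion (c) concerns approximation from below, which is the kind provided by the Moreau and Lipschitz envelopes. We make no claim about approximating sequences that are not minorants. We also leave open whether the mapping of Proposition 3.2 can be taken uniformly continuous.

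## 4. INSTABILITY FOR SUMS, INF-CONVOLUTION AND LEVEL SUM.

The simplest non-simplicial cone is
$$Y_+:=Y\cap\mathbb R^4_+,\qquad\text{where}\quad Y:=\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\}.$$
With $\mathbf 1=(1,1,1,1)$, the norm of $Y$ is the max norm. A convex mapping into $Y$ is a quadruple of convex functions with $\phi_1+\phi_2=\phi_3+\phi_4$. Theorem 2.4 thus has consequences which involve no order at all. We denote by $\sigma_A$ the support function of $A$, and by $\operatorname{haus}$ the Hausdorff distance.

**Theorem 4.1.** *There is $c_1>0$ with the following property. For every $\delta>0$ there are a finite dimensional Euclidean space $E$ and nonempty compact convex sets $A_1,\dots,A_4\subset\overline{\mathbb B}_E$ such that*
$$\operatorname{haus}(A_1+A_2,\,A_3+A_4)\le\delta,$$
*while all convex functions $\phi_i:\overline{\mathbb B}_E\to\mathbb R$ with $\phi_1+\phi_2=\phi_3+\phi_4$ satisfy*
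$$\max_i\ \sup_{\overline{\mathbb B}_E}|\phi_i-\sigma_{A_i}|\ge c_1 .$$
*In particular, for nonempty bounded convex sets $A_i'\subset E$,*
$$A_1'+A_2'=A_3'+A_4'\quad\Longrightarrow\quad\max_i\operatorname{haus}(A_i,A_i')\ge c_1 .$$

*Proof.* We may assume that $\delta\le1$ is small. Take $h=(h^i)_i$ from Theorem 2.4, and let $\check h^i$ be the convex envelope of $h^i$. Thus $h^i-\delta\le\check h^i\le h^i$. On $E:=H\times\mathbb R$ define
$$\Gamma(x,r):=\sum_j\max_{u\in\overline{\mathbb B}_{H_j}}\big(2\langle u,x\rangle-r\|u\|^2\big)\,\tilde y_j+12\big(\|x\|-r/2\big)\mathbf 1\ \in Y .$$
Its coordinates $\Gamma^i$ are sublinear. For $\|x\|\le1$ we have
$$\Gamma(x,1)-h(x)=\big(12\|x\|-6-\varphi(x)\big)\mathbf 1.\tag{4.1}$$

Put $F_i(x,r):=\max\{\Gamma^i(x,r),\,r\check h^i(x/r)\}$ if $\|x\|<r$, and $F_i:=\Gamma^i$ elsewhere. By (4.1), $F_i=\Gamma^i$ on the open set $\|x\|>2r/3$. So $F_i$ is convex near each nonzero point. It is also positively homogeneous, with $|F_i|\le C\|\cdot\|$ for a constant $C\ge2$ independent of $\delta$. It is therefore continuous and convex on all lines missing the origin, hence convex. So $F_i=C\sigma_{A_i}$ for some compact convex $A_i\subset\overline{\mathbb B}_E$.

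The right side of (4.1) is a multiple of $\mathbf 1$. If $\check h^i$ were replaced by $h^i$, the same term would therefore attain the maximum for all four indices, and $(F_i)_i$ would take its values in $Y$. It follows that $|F_1+F_2-F_3-F_4|\le2\delta$ on $\overline{\mathbb B}_E$. This proves the first assertion.

By (4.1) again, $F_i(x,1)=\check h^i(x)$ for $\|x\|\le1/3$. Suppose that $|\phi_i-\sigma_{A_i}|\le\eta\le1$ for all $i$. The $\phi_i$ are then 12-Lipschitz on $\frac23\overline{\mathbb B}_E$. On $\frac13\overline{\mathbb B}_H$, the convex mapping
$$k(x):=2C\big(\phi_i(x/2,1/2)\big)_i$$
is $12C$-Lipschitz and within $2C\eta+\delta$ of $h$. For small $\delta$, Theorem 2.4(iii) gives $\eta\ge c/(4C)$. □

Recall the inf-convolution and the level sum,
$$(f\,\square\,g)(x):=\inf_u\big(f(x-u)+g(u)\big),\qquad (f\,\triangle\,g)(x):=\inf_u\max\big(f(x-u),g(u)\big).$$
Both send a pair of indicator functions $(\iota_A,\iota_B)$ to $\iota_{A+B}$. So the functions $\iota_{A_i}$ satisfy both identities below up to $\delta$, for the Hausdorff distance between epigraphs.

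**Corollary 4.2.** *Let $A_1,\dots,A_4$ be as in Theorem 4.1. If proper convex functions $f_1,\dots,f_4$ on $E$ satisfy*
$$f_1\,\square\,f_2=f_3\,\square\,f_4\qquad\text{or}\qquad f_1\,\triangle\,f_2=f_3\,\triangle\,f_4,$$
*then $\max_i d_2(\operatorname{Epi}f_i,\operatorname{Epi}\iota_{A_i})\ge\min(1/20,\,c_1/5)$.*

*Proof.* Suppose that this maximum is smaller than $\eta\le1/20$. The convex set $A_i':=[f_i<1]$ comes within $\eta$ of each point of $A_i$. Its points of norm less than 2 are within $\eta$ of $A_i$, and by connectedness it has no other points. Hence $\operatorname{haus}(A_i,A_i')\le\eta$, and also $f_i\ge-\eta$.

The identity for level sums gives $A_1'+A_2'=A_3'+A_4'$, so that $\eta\ge c_1$.

The identity for inf-convolutions gives $f_1^*+f_2^*=f_3^*+f_4^*$. Let $\|z\|\le1/4$ and fix $(x_0,\eta)\in\operatorname{Epi}f_i$. A segment of $\operatorname{Epi}f_i$ starting there can reach height $3/4$ only above $A_i'$, whose diameter is at most $2.1$. The linear form $(x,r)\mapsto\langle z,x\rangle-r$ decreases along such a segment. The supremum defining $f_i^*(z)$ may therefore be restricted to $A_i'$, which gives $f_i^*(z)\le\sigma_{A_i}(z)+5\eta/4$.

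The bound $f_i^*(z)\ge\sigma_{A_i}(z)-5\eta/4$ holds because $\operatorname{Epi}f_i$ comes within $\eta$ of each point of $A_i\times\{0\}$. Theorem 4.1, applied to $\phi_i:=4f_i^*(\cdot/4)$, yields $5\eta\ge c_1$. □
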